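# Zero Assignment for Networks of Generic MIMO Agents with a Prescribed Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the assignment of network zeros by constant real link weights. There are $N\ge3$ strictly proper agents, each with $m$ inputs, $p\ge2$ outputs and $n>2m$ states. They are coupled by matrix weights along a prescribed 2-connected undirected graph with self-loops, in which every agent has at least $d$ neighbours, counting itself. A scalar input enters one agent, and a scalar output is formed, with designable weights, from the neighbourhood of any chosen agent. For generic agents with $n\le m(p-1)d$, we show that the weights can produce every real zero polynomial whose degree is allowed by the distance from input to output. For copies of one generic agent, $n\le m(p-3)d$ suffices. On regular graphs, $n<mpd$ is necessary. None of these conditions involves $N$. Under the sufficient conditions the network can be made free of finite zeros, and a separate design assigns its poles.

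## 1. Introduction

The zeros of a networked system determine which inputs can act on it without appearing in its measurements. They are the basis of zero-dynamics attacks [12]. Since the agents and the communication graph are usually given, it is natural to ask how far the zeros can be moved by the link weights alone.

Zamani, Helmke and Anderson [15] characterized the zeros of networks with constant interconnections. For identical SISO agents with transfer function $g$, the zeros are the preimages under $1/g$ of the zeros of the interconnection. They therefore move in rigid groups, however many links are present. That paper closes by asking for a treatment of MIMO agents, and for a systematic design of links that achieves prescribed zero dynamics. Relations between zeros and paths in the graph are studied in [1].

The closest earlier results concern static output feedback. Wang [13] proved that the poles of a generic plant are assignable by real gains when $n<mp$. Elementary proofs, based on linearization at a compensator whose closed-loop polynomial vanishes identically, were given by Rosenthal, Schumacher and Willems [11] and by Leventides and Karcanias [6]. There are related results for decentralized feedback [10, 14] and for structured zero assignment [7, 8]. Theorems about generic plants do not apply here, because a collection of uncoupled agents is a block diagonal plant. Spectrum assignment over a given graph is treated in [9], using dynamic controllers.

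We prove a counterpart of Wang's theorem for a prescribed graph. Roughly, $n/(mp)$ neighbours per agent are needed, and slightly more are enough, whatever the size of the network. For generic heterogeneous agents on regular graphs, our sufficient condition is within the factor $p/(p-1)$ of the necessary one. On rings the gap is only $3/p$ neighbours. For identical generic agents the factor is $p/(p-3)$. Thus the rigidity found in [15] disappears when the agents have enough outputs and neighbours.

From [6, 11, 13] we borrow the linearization method, together with the idea of forcing the determinant to vanish by means of a trajectory of low degree. On a graph this meets an obstacle: strictly proper agents lower the degree of a signal at every hop. We overcome it with trajectories that have auxiliary poles, shared between neighbours so that every local equation stays small. Surjectivity of the linearization then reduces to a pointwise condition, which we verify using spanning forests.

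The paper is organized as follows. Section 2 states the problem and the necessary condition. Section 3 constructs the networks at which we linearize. Sections 4 and 5 treat heterogeneous and homogeneous networks. Section 6 gives consequences for design, and Section 7 concludes.

## 2. Problem Statement and Preliminaries

Consider real agents
$$x_i(t+1)=A_ix_i(t)+B_iv_i(t),\qquad w_i(t)=C_ix_i(t),\qquad i=1,\dots,N,$$
with $n$ states, $m$ inputs and $p$ outputs. Throughout, $N\ge3$, $p\ge2$ and $n>2m$.

The agents are the vertices of a connected undirected graph. Let $\mathcal N_i$ consist of $i$ and its neighbours, and put $d_i=|\mathcal N_i|$ and $d=\min_i d_i$. Fix vertices $a$ and $b$. The coupling law is
$$v_i=\sum_{j\in\mathcal N_i}L_{ij}w_j+R_iu,\qquad y=\sum_{j\in\mathcal N_b}S_jw_j,$$
where $u$ and $y$ are scalar, $R_i=0$ for $i\ne a$, and $R_a\neq0$ is prescribed. After a common change of input basis, $R_a=e_1$. The design variables are $L_{ij}\in\mathbb R^{m\times p}$ and $S_j\in\mathbb R^{1\times p}$. The weights $L_{ij}$ and $L_{ji}$ are independent.

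Let $A,B,C$ be the block diagonal node matrices, and put $\mathbf A=A+BLC$, $\mathbf B=BR$ and $\mathbf C=SC$. The **zero polynomial** is
$$\chi(L,S)=\det\begin{pmatrix}zI-\mathbf A&-\mathbf B\\ \mathbf C&0\end{pmatrix}=\det(zI-\mathbf A)\,\mathbf C(zI-\mathbf A)^{-1}\mathbf B .$$
When $\chi\ne0$, its roots are the finite zeros of the network. Let $\tau$ be the distance from $a$ to $\mathcal N_b$. Since $\mathbf C\mathbf A^k\mathbf B=0$ for $k<\tau$,
$$\deg\chi\le\nu:=Nn-1-\tau .$$

**Definition 1.** The network is **zero assignable** if every real polynomial of degree at most $\nu$ equals $\chi(L,S)$ for some real $L,S$.

A property holds for **generic agents** if it holds outside a proper algebraic set of tuples $(A_i,B_i,C_i)_i$. For **generic identical agents**, the exceptional set lies in the space of single triples. These sets may depend on the graph and on $a,b,R_a$.

**Proposition 1.** *If $d_i=d$ for all $i$ and the network is zero assignable, then $n<mpd$.*

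**Proof.** The polynomial $\chi$ does not depend on the first rows of the $L_{aj}$. This leaves $Nmpd$ parameters. It is also invariant under $L_{ij}\mapsto t_iL_{ij}/t_j$ and $S_j\mapsto S_j/t_j$, where $t_j>0$ and $t_a=1$. By connectivity, generic orbits have dimension $N-1$. Hence $Nn-\tau\le Nmpd-(N-1)$. The claim follows from $\tau\le N-2$. $\square$

Call $(L,S)$ a **null network** if $\chi(L,S)=0$. Call it **regular** if, in addition, the differential of $\chi$ at $(L,S)$ maps onto the polynomials of degree at most $\nu$.

**Lemma 1.** *If a real regular null network exists, the network is zero assignable.*

**Proof.** Given $f$, the implicit function theorem solves $\chi(L,S)=\varepsilon f$ for small $\varepsilon\ne0$. As $\chi$ is linear in $S$, we get $\chi(L,S/\varepsilon)=f$. $\square$

We use the following assumption on the graph.

**(A)** The graph is 2-connected, or else $b=a$ and $a$ is not a cut vertex.

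Let $h_i$ be the distance from $a$ to $i$. If $i,j$ are adjacent and $h_j=h_i+1$, call $i$ a *parent* of $j$, and $j$ a *child* of $i$. Fix an edge $\{b^-,b^+\}$ containing $b$, with $b^-$ a parent of $b^+$. Assumption (A) implies:

**(P)** For every $i\ne a$ there are two vertex-disjoint paths from $\{a,i\}$ to $\{b^-,b^+\}$.

Paths of length zero are allowed. For a 2-connected graph this is Menger's theorem [3]. In the other case, take the trivial path at $a$ and a path avoiding $a$.

We next pass to polynomial models. Put $\kappa=\lceil n/m\rceil\ge3$, and write $n=\kappa_1+\dots+\kappa_m$ with $\kappa=\kappa_1\ge\dots\ge\kappa_m\ge\kappa-1$. Let $\mathcal P$ be the vector space of polynomial pairs $(Q,P)$, of sizes $m\times m$ and $p\times m$, whose $k$-th columns have degrees at most $\kappa_k$ and $\kappa_k-1$ respectively. Let $\mathcal P_1$ be the subspace in which the coefficient of $z^\kappa$ in the first column of $Q$ is a multiple of $e_1$.

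If $\deg\det Q=n$, then $PQ^{-1}$ has a controller realization of order $n$ that depends continuously on $(Q,P)$. Conversely, suppose the first $n$ columns of $(B_i,A_iB_i,\dots)$ are independent. Expressing the vectors $A_i^{\kappa_k}B_ie_k$ in this basis shows that the agent is similar to the realization of a pair in $\mathcal P_1$; see [5, Ch. 6].

Let $\Theta$ be the space of tuples $(Q_i,P_i)_i\in\mathcal P^N$ with $(Q_a,P_a)\in\mathcal P_1$. For identical agents we restrict $\Theta$ to constant tuples. The set of agents that admit a real regular null network is semialgebraic, by the Tarski–Seidenberg theorem. The complement of a dense semialgebraic set lies in a proper algebraic set [2]. It therefore suffices to find real regular null networks over a dense subset of $\Theta$.

With $Q=\operatorname{diag}Q_i$ and $P=\operatorname{diag}P_i$, Schur complements show that $\chi$ equals $\det X$ up to a nonzero factor independent of $L,S,z$, where
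$$X(z)=\begin{pmatrix}Q-LP&-R\\ SP&0\end{pmatrix}.$$
By continuity, $\deg\det X\le\nu$ on all of $\Theta$. From now on complex parameters are allowed, and regularity refers to $\det X$.

## 3. Construction of Null Networks

### 3.1 Trajectories with Auxiliary Poles

We use a list $\mathcal C$ of vertex sets.

* For heterogeneous networks, $\mathcal C$ consists of the components of the subgraphs induced on $\{i:h_i\ge k\}$, for $k\ge1$.
* For homogeneous networks, the graph is assumed 2-connected. Then $\mathcal C$ consists of these components for $k\ge2$, together with one further member $\{j\}$ for each $j\ne a$.

In both cases, each $K\in\mathcal C$ is connected, and its complement is connected and contains $a$. Vertex $i$ belongs to exactly $h_i$ members.

Choose distinct real numbers $c_K$, one for each member of the list. Let $\mathbf q_i,\mathbf p_i$ be the first columns of $Q_i,P_i$, and define
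$$\pi_i=\prod_{K\ni i}(z-c_K),\qquad \Pi_i=\operatorname{lcm}_{j\in\mathcal N_i}\pi_j,\qquad w_i(z)=\frac{\mathbf p_i}{\pi_i}.$$
The degree of a rational function means the degree of its numerator minus that of its denominator. With $\bar h_i=\max(h_i,1)$, put
$$\mathcal B_i=\{\varphi\in\mathbb C(z):\ \Pi_i\varphi\in\mathbb C[z],\ \deg\varphi\le\kappa-\bar h_i\}.$$
For $j\in\mathcal N_i$, the entries of $w_j$ belong to $\mathcal B_i$. We impose a spanning condition:

**(S)** For each $i$, the entries of the $w_j$ with $j\in\mathcal N_i$ span $\mathcal B_i$.

Let $u(z)$ be the first entry of $\mathbf q_a$, and consider the linear equations
$$\sum_jL_{ij}w_j=\frac{\mathbf q_i}{\pi_i}\quad(i\ne a),\qquad \sum_jL_{aj}w_j=\mathbf q_a-e_1u,\qquad \sum_jS_jw_j=0.\tag{1}$$
The right-hand side for agent $i$ lies in $\mathcal B_i^m$, so (S) makes these equations solvable. They say that $X\rho=0$, where $\rho=((e_1/\pi_i)_i,\,u)$. Every solution is therefore a null network.

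Let $\mathcal I$ be the image of the differential of $\det X$ with respect to $(L,S)$.

**Lemma 2.** *Assume (S) and (1). If the polynomials in $\mathcal I$ have no common complex root, and one of them has degree $\nu$, then the null network is regular.*

**Proof.** Since $\mathcal I\neq0$, the matrix $X$ has rank $Nm$ over $\mathbb C(z)$. Thus $\operatorname{adj}X=\rho\ell$ for a nonzero rational row vector $\ell$ with $\ell X=0$. The derivative of $\det X$ in the direction $(\dot L,\dot S)$ is
$$\ell\,\dot X\rho=\ell\binom{-\dot Lw}{\dot Sw}.$$
By (S), $\mathcal I=\ell\mathcal B$, where $\mathcal B=\bigoplus_i\mathcal B_i^m\oplus\mathcal B_b$.

We use three standard facts about coherent sheaves on the projective line [4, Ch. III]. Line bundles of degree at least $-1$ have $H^1=0$. Sheaves with finite support have $H^1=0$. The group $H^2$ always vanishes.

Write $\mathcal O(\pi,k)$ for the sheaf of rational functions $\varphi$ such that $\pi\varphi$ is regular at finite points and $\deg\varphi\le k$ at infinity. It is a line bundle of degree $\deg\pi+k$. Define
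$$\mathscr B=\bigoplus_i\mathcal O(\Pi_i,\kappa-\bar h_i)^m\oplus\mathcal O(\Pi_b,\kappa-\bar h_b),$$
$$\mathscr A=\bigoplus_{j,k}\mathcal O(\pi_j,\kappa-\bar h_j-\kappa_k)\oplus\mathcal O(1,\kappa-1).$$
Then $H^0(\mathscr B)=\mathcal B$, and these sections generate $\mathscr B$. Every summand of $\mathscr A$ has degree at least $-1$. Moreover $X\mathscr A\subset\mathscr B$, because $\pi_j$ divides $\Pi_i$ and $\bar h_i\le\bar h_j+1$ whenever $j\in\mathcal N_i$.

As $X\mathscr A$ is a quotient of $\mathscr A$, we have $H^1(X\mathscr A)=0$. The kernel $\mathscr K$ of $\ell$ on $\mathscr B$ contains $X\mathscr A$ and has the same rank. Hence $\mathscr K/X\mathscr A$ has finite support, and $H^1(\mathscr K)=0$. It follows that $\mathcal I=H^0(\ell\mathscr B)$.

Finally, $\ell\mathscr B$ is generated by $\mathcal I$. By the hypotheses it equals $\mathcal O(1,\nu)$, whose sections are all polynomials of degree at most $\nu$. $\square$

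### 3.2 Test Families

It will be enough to verify the hypotheses of Lemma 2 for one special choice of agents.

For $i\ne a$, let $W_i(z)$ be the $m\times N$ matrix with columns $\delta_{ij}\mathbf q_i-L_{ij}\mathbf p_j$. Give the measurement the index $0$. Put $\mathcal N_0=\mathcal N_b$, and let $W_0(z)$ be the row with entries $S_j\mathbf p_j$. For adjacent $i,j$, define the row of length $N$
$$\epsilon_{ij}(z)=e_j^{\top}-\frac{\pi_i(z)}{\pi_j(z)}\,e_i^{\top}.$$

**Definition 2.** A **test family** consists of the following data:

* vectors $\mathbf p_j$ of degree $\kappa-1$, without complex zeros, satisfying (S);
* for each $i\ne a$, an affine space $\mathcal L_i$ of solutions $(\mathbf q_i,(L_{ij})_j)$ of the $i$-th equation in (1);
* a linear space $\mathcal L_0$ of solutions $S$ of the last equation in (1);
* a finite set $E\subset\mathbb C$ containing no $c_K$.

For all $z_0\in\mathbb C$ and $\xi\in\mathbb C^m$, we require:

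**(T1)** Let $j$ be adjacent to $i\ne a$, with $\epsilon_{ij}(z_0)$ finite. If $z_0\notin E$, or if $j$ is a parent of $i$, some element of $\mathcal L_i$ has $W_i(z_0)=\xi\,\epsilon_{ij}(z_0)$.

**(T2)** If $z_0\notin E$ and $\epsilon_{b^+b^-}(z_0)$ is finite, some element of $\mathcal L_0$ has $W_0(z_0)=\epsilon_{b^+b^-}(z_0)$.

**(T3)** If $i$ is adjacent to $a$, some translation within $\mathcal L_i$ preserves $W_i(z_0)$ and adds $\xi l$ to $L_{ia}$, where $l$ is a nonzero row.

**(T4)** For each $i\neq a$, some element of $\mathcal L_i$ has $\mathbf q_i=z^\kappa e_1+$ lower terms.

The family is **homogeneous** if all $\mathbf p_j$ coincide and $\mathbf q_i=z^\kappa e_1$ throughout.

**Proposition 2.** *Assume (A). If a test family exists, generic agents admit a real regular null network. If the family is homogeneous, so do generic identical agents.*

**Proof.** *Step 1: one complex example suffices.* Condition (S) defines a Zariski open subset of $\Theta$. Over it, the solutions of (1) form a bundle of affine spaces. Regularity is a Zariski open condition on this bundle.

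If the regular set is nonempty, its projection is a nonempty Zariski open subset of $\Theta$. Over a real point of this subset, the fibre is an affine space defined by real equations. Its real points are Zariski dense in it, so one of them is regular. Thus we need only find one complex example that satisfies Lemma 2.

*Step 2: reduction to a scalar matrix.* Take $\mathbf q_a=z^\kappa e_1$ and $L_{aj}=0$ for all $j$. Take the remaining weights from $\mathcal L=\mathcal L_0\times\prod_{i\ne a}\mathcal L_i$. Complete the agents by common columns:
$$Q_i=(\mathbf q_i,\ Q'),\qquad P_i=(\mathbf p_i,\ P').$$
Then (1) holds for every $Q'$ and $P'$.

Let $Q''$ consist of the last $m-1$ rows of $Q'$, and fix a generic $Q'$. It has full column rank at every finite point, since rank deficiency at a given point has codimension two. Also, $\det Q''$ has $n-\kappa$ simple roots, outside $E\cup\{c_K\}$; a diagonal $Q''$ shows that this open condition can be met. Define the row $\eta(z)$ by $\eta\xi=\det(\xi,Q')$. It never vanishes. When $m=1$, we take $\eta=\det Q''=1$.

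Obtain $X^\flat$ from $X$ by deleting the $m$ rows of agent $a$, the last $m-1$ columns of agent $a$, and the final column. For arbitrary $S$ and arbitrary $L_{ij}$ with $i\neq a$,
$$\det X=\pm\det Q''\,\det X^\flat .$$
Let $\mathcal I^\flat$ be the span of the derivatives of $\det X^\flat$ with respect to these weights. Then $\det Q''\cdot\mathcal I^\flat\subset\mathcal I$, and the elements of $\mathcal I^\flat$ have degree at most $\nu^\flat=\nu-n+\kappa$.

In Steps 3–5 we take $P'=0$. Laplace expansion then gives $\det X^\flat=\pm\det\Omega$, where the $N\times N$ matrix $\Omega$ has rows
$$\Omega_0=W_0,\qquad \Omega_i=\eta W_i\quad(i\ne a).$$
The vectors $\eta$ and $\mathbf p_j$ never vanish. Hence $z_0$ is not a common root of $\mathcal I^\flat$ whenever
$$\Omega(z_0)\text{ has a nonzero cofactor at some position }(i,j)\text{ with }j\in\mathcal N_i.\tag{2}$$

Write vectors of $\mathbb C^N$ as $(\sigma_j/\hat\pi_j)_j$, where $\hat\pi_j$ is the first nonzero Taylor coefficient of $\pi_j$ at $z_0$. The row $\epsilon_{ij}(z_0)$ imposes $\sigma_i=\sigma_j$ if $\pi_i$ and $\pi_j$ have the same order at $z_0$. It imposes $\sigma_j=0$ if $z_0=c_K$, $i\in K$ and $j\notin K$.

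*Step 3: points outside $E\cup\{c_K\}$.* At such a point, constant $\sigma$ lies in the kernel of $\Omega(z_0)$. If there are no other kernel vectors, some row has all its cofactors nonzero, and (2) holds. We show that, for a generic element of $\mathcal L$, this is so at all these points simultaneously.

Let $\sigma$ be nonconstant. Partition the graph into the maximal connected sets on which $\sigma$ is constant, and let $r\ge2$ be the number of classes. Call a vertex a *boundary vertex* if it has a neighbour in another class. Every class contains one. By (T1), each boundary vertex $i\ne a$ makes the kernel equation of row $i$ a nontrivial affine condition on $\mathcal L_i$. There are at least $r$ nontrivial conditions in all, as the following cases show.

* Suppose $\sigma_{b^-}\ne\sigma_{b^+}$. There are at least $r-1$ boundary vertices other than $a$, and (T2) gives a further condition on $\mathcal L_0$.
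* Suppose $b^-,b^+$ and $a$ lie in one class $U$. Apply (P) to a vertex outside $U$. Its path enters $U$ at a boundary vertex other than $a$. So every class contributes a condition.
* Suppose $b^-,b^+$ lie in a class $U$ that does not contain $a$. Apply (P) to a boundary vertex of $U$. The path from $a$ enters $U$ at a second boundary vertex. So $U$ contributes two conditions, and $r-2$ other classes contribute one each.

These conditions concern different factors of $\mathcal L$, so together they have codimension at least $r$. For a fixed partition we may normalize $\sigma$ to equal $0$ and $1$ on two fixed adjacent classes. Then $(z_0,\sigma)$ has only $r-1$ parameters. There are finitely many partitions, so the elements of $\mathcal L$ admitting such a kernel vector lie in a proper algebraic subset.

*Step 4: points of $E\cup\{c_K\}$.* There are finitely many of these points, and (2) is Zariski open in $\mathcal L$. For each point it therefore suffices to find one element satisfying (2).

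If $z_0\in E$, use (T1) to give each $i\ne a$ the row $\epsilon_{ij}(z_0)$, where $j$ is a parent of $i$. The kernel of these $N-1$ rows consists of the constants. Hence all cofactors of row $0$ are nonzero.

Now let $z_0=c_K$. Choose $k\in K$ with a neighbour $k'\notin K$, and a spanning tree of $K$ rooted at $k$. Give $k$ the row $\epsilon_{kk'}(z_0)$. Give every other $i\in K$ the row $\epsilon_{ij}(z_0)$, where $j$ is its predecessor in the tree. These rows force $\sigma$ to be constant on $K$, with $\sigma_{k'}=0$.

If $K$ meets $\mathcal N_b$, assign rows in the same way along a spanning tree of the complement of $K$, rooted at $a$. The kernel of the $N-1$ chosen rows is spanned by the indicator of $K$. Thus the cofactor at $(0,j)$ is nonzero for $j\in K\cap\mathcal N_b$.

Suppose instead that $K$ misses $\mathcal N_b$. We claim that there is a vertex $i_0\notin K\cup\{a\}$ adjacent to $K$, with two disjoint paths from $\{a,i_0\}$ to $\{b^-,b^+\}$ that avoid $K$.

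To see this, apply (P) to a vertex of $K$. Replace each path that meets $K$ by its part after the last visit to $K$. If the path from $a$ was unchanged, the claim holds. Otherwise, join $a$ to the union of the two shortened paths by a shortest path outside $K$. Continue along the path that is reached, and keep the other one. This proves the claim.

Extend these two paths to a spanning forest of the complement of $K$, with roots $a$ and $i_0$. Assign rows along the forest, and take $\Omega_0(z_0)=\epsilon_{b^+b^-}(z_0)$. The kernel of the rows other than $i_0$ is again spanned by the indicator of $K$. Thus the cofactor at $(i_0,j)$ is nonzero for $j\in K\cap\mathcal N_{i_0}$.

*Step 5: the degree.* By (T4), a generic element of $\mathcal L$ has $\deg\det Q_i=n$ for all $i$. Then $\deg\det(Q-LP)=Nn$. By (1), the derivative of $\det X$ in the direction $\dot S$ is
$$\det(Q-LP)\,\dot Sw/z^\kappa .$$
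Choose $j\in\mathcal N_b$ with $h_j=\tau$. Since $\deg w_j=\kappa-1-\tau$, this derivative can have degree $\nu$. So $\mathcal I^\flat$ contains a polynomial of degree $\nu^\flat$.

Regard the elements of $\mathcal I^\flat$ as binary forms of degree $\nu^\flat$. Having no common projective root is a Zariski open condition. Steps 3–5 show that it holds on a nonempty open subset of $\mathcal L\times\{P'\}$, where $P'$ is now free.

*Step 6: the roots of $\det Q''$.* On that open subset, the only possible common roots of $\mathcal I$ are the finitely many roots $\zeta$ of $\det Q''$. At such a root all $w_j(\zeta)$ are finite and nonzero, so $\dot X\rho$ can take any value there. Hence $\zeta$ is not a common root if $X(\zeta)$ has corank one. This condition is open in $\mathcal L\times\{P'\}$, so one example for each $\zeta$ suffices.

Start with $P'=0$, and let $i$ be a neighbour of $a$. By (P), there is a spanning forest with roots $a$ and $i$ that separates $b^-$ from $b^+$. Assign rows along it, and take $\Omega_0(\zeta)=\epsilon_{b^+b^-}(\zeta)$. The rows other than $i$ are then independent. So the left kernel of $\Omega(\zeta)$ is spanned by a vector $\lambda$ with $\lambda_i\ne0$. The left kernel of $X^\flat(\zeta)$ is spanned by $\ell^\flat=((\lambda_j\eta(\zeta))_j,\lambda_0)$. By (T3) we can arrange, without changing $\Omega(\zeta)$, that
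$$\Lambda:=\lambda_0S_a-\sum_{j\ne a}\lambda_j\eta(\zeta)L_{ja}\ne0 .$$

Let $s$ span the kernel of $Q''(\zeta)$. Choose a constant matrix $P^*$ with $\Lambda P^*s\ne0$, and put $P'=\varepsilon P^*$. Deleting the final column of $X(\zeta)$ and the first row of agent $a$ preserves the corank, and leaves
$$\begin{pmatrix}X^\flat(\zeta)&Y\\0&Q''(\zeta)\end{pmatrix},\qquad Y=\varepsilon\binom{(-L_{ja})_{j\ne a}}{S_a}P^* .$$
For small $\varepsilon$, the matrix $X^\flat(\zeta)$ still has corank one, because its known kernel vector persists. Its left kernel vector $\ell^\flat_\varepsilon$ varies continuously, and
$$\ell^\flat_\varepsilon Ys=\varepsilon\,(\Lambda P^*s+o(1))\ne0$$
for small $\varepsilon\ne0$. Thus $X(\zeta)$ has corank one.

The finitely many nonempty Zariski open subsets of $\mathcal L\times\{P'\}$ found above intersect. At a common point, Lemma 2 applies. $\square$

## 4. Zeros of Heterogeneous Networks

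We now construct a test family in which the agents may differ.

**Theorem 1.** *Let $N\ge3$, $p\ge2$ and $n>2m$, and assume (A). Generic agents admit a real regular null network, and hence form a zero assignable network, in each of the following cases:*

1. $n\le m(p-1)d$;
2. *$n\le m(pd-3)$, and every nonempty set $\{i:h_i\ge k\}$ induces a connected subgraph.*

**Proof.** Use the first list $\mathcal C$. For $j\ne a$, let $c(j)$ be the number attached to the component of $\{i:h_i\ge h_j\}$ that contains $j$. If $j$ is a child of $i$, then $\pi_j=(z-c(j))\pi_i$. Adjacent vertices at the same distance from $a$ have the same $\pi$.

Let $\beta_i$ be the number of distinct values of $c(j)$ among the children of $i$. Then $\dim\mathcal B_i=\kappa+\mu_i$, where $\mu_a=\beta_a$ and $\mu_i=\beta_i+1$ for $i\ne a$. We always have $\mu_i\le d_i-1$, and in case 2 we have $\mu_i\le2$. Either hypothesis therefore gives
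$$\kappa+\mu_i\le pd_i-1.\tag{3}$$

Choose the $\mathbf p_j$ generically, subject to one relation between first entries:
$$\mathbf p_{b^-,1}=f,\qquad \mathbf p_{b^+,1}=(z-c(b^+))f,\qquad \deg f\le\kappa-2.$$
Thus $w_{b^-,1}=w_{b^+,1}$. Since the last entries are free, each $\mathbf p_j$ has degree $\kappa-1$ and no zeros. For $j\ne a$, the vector $\mathbf p_j(z)$ is parallel to $\mathbf p_j(c(j))$ at only finitely many points, and none of these is a $c_K$ other than $c(j)$. Also $f(c_K)\ne0$ for all $K$. Let $E$ consist of the roots of $f$ and those points of parallelism that are not among the $c_K$.

*Verification of (S).* It suffices to exhibit, for each $i$, one choice of entries that spans. We work in $\pi_i\mathcal B_i$, which contains the polynomials of degree less than $\kappa$ as a subspace of codimension $\mu_i$.

If $\mathcal N_i$ contains exactly one of $b^-,b^+$, discard the first entry of that agent. If it contains both, count their common entry once. In the latter case this entry, multiplied by $\pi_i$, is $f$ or $(z-c(b^+))f$. At least $pd_i-1$ independently adjustable entries remain.

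Use the last entry of one child for each of the $\beta_i$ poles. If $i\ne a$, use the last entry of one parent to obtain degree $\kappa$. These $\mu_i$ entries span the quotient.

By (3), at least $\kappa$ entries are left. After multiplication by $\pi_i$, each can be made a polynomial of any chosen degree from $1$ to $\kappa-2$. The first and last entries of agent $i$ itself can be given degrees $0$ and $\kappa-1$, in one order or the other. Assigning all the degrees $0,\dots,\kappa-1$ proves (S).

*Verification of (T1)–(T4).* Let $\mathcal L_i$ be the space of all solutions of the $i$-th equation in (1), with $\mathbf q_i$ allowed to vary.

Given $j$ and $z_0$ as in (T1), choose a row $l$ with $l\mathbf p_j(z_0)=1$. If $j$ is a child of $i$, require also $l\mathbf p_j(c(j))=0$, which is possible by the choice of $E$. Set $L_{ij}=-\xi l$, set the other weights of row $i$ to zero, and put $\mathbf q_i=\pi_iL_{ij}w_j$. This is a polynomial vector of degree at most $\kappa$, and
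$$W_i=\xi\,(l\mathbf p_j)\,\epsilon_{ij}.$$
This proves (T1). The same formula with $j=a$, $l\ne0$ and $l\mathbf p_a(z_0)=0$ proves (T3). A link from a parent gives $\mathbf q_i$ any leading coefficient, which proves (T4).

Finally, let $\mathcal L_0$ be the line spanned by the relation $w_{b^-,1}-w_{b^+,1}=0$. For this relation $W_0=f\epsilon_{b^+b^-}$, so (T2) holds. Proposition 2 and Lemma 1 complete the proof. $\square$

### 4.1 Circulant Networks

Suppose the agents form a ring, each linked to its $k$ nearest neighbours on either side, with $N\ge d=2k+1$. The sets in case 2 of Theorem 1 are arcs of the ring. Hence, for generic agents,
$$d\ge\frac n{mp}+\frac3p\ \text{ is sufficient},\qquad d>\frac n{mp}\ \text{ is necessary}.$$
Only the graph is circulant here; the weights vary from agent to agent.

**Example 1.** Take $m=2$, $p=3$ and $d=5$. On a ring of any length $N\ge5$, generic agents of order $5\le n\le24$ are zero assignable, while no agents of order $n\ge30$ are. On an arbitrary 2-connected graph with $d=5$, generic agents of order $5\le n\le20$ are zero assignable.

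## 5. Zeros of Homogeneous Networks

Theorem 1 says nothing about identical agents, which could all lie in its exceptional set. For these we can no longer vary $\mathbf q_i$ with the weights, so the necessary freedom must come from the links.

**Theorem 2.** *Let the graph be 2-connected with $N\ge3$, and let*
$$2m<n\le m(p-3)d .$$
*Then generic identical agents admit a real regular null network, and hence form a zero assignable network.*

**Proof.** Use the second list $\mathcal C$. Write $\gamma_j$ for the number attached to the added member $\{j\}$, and choose these numbers generically.

Let $\mathbf q_i=z^\kappa e_1$, and let all $\mathbf p_j$ equal one vector $\mathbf p$ of monomials, with repetitions allowed. Its exponents lie in $[0,\kappa-1]$ and include $0,1,2,\kappa-1$. Consecutive distinct exponents differ by at most $d$. Such a vector exists because $3\le\kappa\le(p-3)d$.

Fix $i$. Put $\pi_i^\circ=\pi_i/(z-\gamma_i)$ for $i\ne a$, and $\pi_a^\circ=1$. For $j\in\mathcal N_i$, let $\varphi_j=\pi_i^\circ/\pi_j$. If $j=a$, then $\varphi_j=1$. Otherwise, for a suitable $K$,
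$$\varphi_j=\begin{cases}(z-c_K)/(z-\gamma_j),&j\text{ a parent of }i,\\ 1/(z-\gamma_j),&h_j=h_i\text{ or }i=a,\\ 1/\big((z-c_K)(z-\gamma_j)\big),&j\text{ a child of }i\ne a.\end{cases}$$

We claim that $\mathcal F=\operatorname{span}\{\varphi_j\}$ has an element of each degree $0,-1,\dots,1-d_i$. List $\mathcal N_i$ as $j_0,j_1,\dots$, with $\deg\varphi_{j_0}=0$ and $\deg\varphi_{j_1}=-1$. If $a\in\mathcal N_i$, then necessarily $j_0=a$.

Expand the $\varphi_j$ at infinity. For $k\ge1$, the coefficient of $z^{-k}$ in $\varphi_{j_k}$ is a nonzero polynomial in $\gamma_{j_k}$, of higher degree than all preceding coefficients. By induction, all leading principal minors of the coefficient matrix are nonzero for generic $\gamma_j$. This proves the claim.

For any $z_0\in\mathbb C$, put
$$\Xi=\{\,l\mathbf p/(z-z_0):\ l\mathbf p(z_0)=0\,\}.$$
This space contains $1$ and $z$. It also contains a polynomial of degree $k-1$ for each positive exponent $k$ of $\mathbf p$.

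Consider the span $\Xi\mathcal F$ of all products. Using only $1,z\in\Xi$, we obtain the constant $1$ and all the fractions $1/(z-\gamma_j)$ and $1/(z-c_K)$ at the poles of the $\varphi_j$. By the claim and the bound on the gaps between exponents, $\Xi\mathcal F$ also has an element of each degree $1,\dots,\kappa-2$. It therefore consists of all functions of degree at most $\kappa-2$ whose finite poles are simple and lie among those poles. Equivalently,
$$\Big\{\sum_{j\in\mathcal N_i}l_jw_j:\ l_j\mathbf p(z_0)=0\text{ for all }j\Big\}=\{\varphi\in\mathcal B_i:\ (\Pi_i\varphi)(z_0)=0\}.\tag{4}$$
Taking two values of $z_0$ proves (S).

Let $\mathcal L_i$ and $\mathcal L_0$ be the full solution spaces of (1), with $\mathbf q_i$ fixed. They are nonempty by (S), so (T4) holds.

By (1), each row of $W_i(z_0)$ lies in
$$H_i=\Big\{\omega\in\mathbb C^{\mathcal N_i}:\ \sum_j\omega_j\,(\Pi_i/\pi_j)(z_0)=0\Big\}.$$
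Conversely, given $\omega\in H_i$, choose rows $l_j$ with $l_j\mathbf p(z_0)=\omega_j$. By (4), we can correct them, keeping these values, so that $\sum_jl_jw_j=0$. Thus the rows of $W_i(z_0)$ range independently over $H_i$. Likewise $W_0(z_0)$ ranges over $H_b$. The rows required in (T1) and (T2) belong to these spaces, so both conditions hold.

For (T3), let $i$ be adjacent to $a$, so that $\pi_i=z-\gamma_i$. Choose $l$ and $l'$ with
$$l\mathbf p=z-z_0,\qquad l'\mathbf p=(z-z_0)(z-\gamma_i).$$
Then $lw_a=l'w_i$. Adding $\xi l$ to $L_{ia}$ and $-\xi l'$ to $L_{ii}$ preserves both (1) and $W_i(z_0)$.

We have constructed a homogeneous test family. Proposition 2 and Lemma 1 complete the proof. $\square$

## 6. Design of Networks

The first consequence concerns the zero-free networks sought in [15].

**Corollary 1.** *Under the hypotheses of Theorem 1 or Theorem 2, including genericity, there are real weights for which the network is minimal and has no finite zeros.*

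**Proof.** Assign $\chi=1$. The system matrix is then invertible at every $z\in\mathbb C$. The Hautus test gives reachability and observability. $\square$

Such a network admits no zero-dynamics attack through the given input, however far that input is from the measurement. The same null networks also assign poles.

**Corollary 2.** *Let $N\ge3$. Every real monic polynomial of degree $Nn$ is the characteristic polynomial of $A+BLC$, for some real $L$ supported on the graph, in each of the following cases:*

1. *the graph is connected, the agents are generic, and $2m<n\le m(p-1)d$;*
2. *the graph is 2-connected, the agents are generic identical, and $2m<n\le m(p-3)d$.*

*Both statements also hold with $m$ and $p$ interchanged in all hypotheses.*

**Proof.** Choose $b=a$ to be a vertex that is not a cut vertex. Then (A) holds and $\nu=Nn-1$. Given a monic $f$ of degree $Nn$, apply the implicit function theorem at a real regular null network. For small $\varepsilon\ne0$, it gives a solution of
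$$\chi(L,S)=\varepsilon\big(f-\det(zI-A-BLC)\big).$$
The matrix $L^*=L-RS/\varepsilon$ is supported on the graph. By the rank-one determinant formula,
$$\det(zI-A-BL^*C)=\det(zI-A-BLC)+\chi(L,S)/\varepsilon=f .$$
The final statement follows by transposition. $\square$

This also covers square networks with any number of external channels and an invertible feedthrough $D$, provided $RD^{-1}S$ is supported on the graph. Their zeros are the eigenvalues of $A+B(L-RD^{-1}S)C$. Under the hypotheses of Corollary 2 they can thus be assigned through $L$ alone, with $R,S,D$ prescribed.

## 7. Conclusions

For generic agents with several outputs and $n>2m$, a local count of neighbours guarantees arbitrary zero assignment by constant real weights on any 2-connected graph. The condition is $n\le m(p-1)d$ for heterogeneous agents and $n\le m(p-3)d$ for identical agents. On regular graphs, both approach the necessary bound $n<mpd$ in ratio as $p$ grows.

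The exact threshold remains open. Theorem 1 does not cover single-output agents, and Theorem 2 does not cover $p\le3$. Poles and zeros are assigned by separate designs, so no stability claim is made for the networks in Corollary 1. Assigning both at once, and bounding the size of the weights, are natural next problems.
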